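# How long can the LMI relaxations of a quadratic program stall?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lasserre's LMI relaxations of a nonconvex quadratic program with a ball constraint give a nondecreasing sequence of bounds that converges to the optimal value. We study how far "nondecreasing" can be improved to "increasing". Every finite nondecreasing sequence is the initial sequence of bounds of a program in four variables, with a number of constraints that depends on its length. In contrast, no single program stalls for arbitrarily many orders below its optimal value. For $n$ variables, $m$ constraints and a feasible set with nonempty interior, a bound that is unchanged after $(n+2)^2+4m$ orders is the value of the criterion at a complex, possibly infeasible, Karush-Kuhn-Tucker point. A number of orders at least linear in $n$ is necessary for this conclusion.

## 1 Introduction

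This paper concerns the quadratic program

$$\mathbb P:\qquad p^*:=\min_{x\in\mathbb R^n}\{g_0(x)\mid g_k(x)\ge 0,\ k=1,\dots,m\},\tag{1}$$

where the $g_k$ are real polynomials of degree at most two. An equality counts as two opposite inequalities. Throughout, the feasible set $\mathbb K$ is nonempty and there is a *ball constraint*: some nonnegative linear combination of $g_1,\dots,g_m$ equals $R-\|x\|^2$ for some $R$.

Lasserre [13] associated with $\mathbb P$ a family of LMI relaxations $\mathbb Q_i$ and proved that their values $\rho_i:=\inf\mathbb Q_i$ satisfy

$$\rho_1\le\rho_2\le\cdots,\qquad \rho_i\to p^*.\tag{2}$$

Each relaxation is much larger than the previous one, so one would like to know whether it gives a better bound, and what can be concluded if it does not. We say that there is a *stall of length $\ell$ at level $\lambda$* if $\rho_i=\rho_{i+\ell}=\lambda<p^*$ for some $i$.

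Much is known about the error $p^*-\rho_i$. For upper bounds, see Baldi and Mourrain [1] and Blomenhofer et al. [3]. Nie [19] proved that the error is eventually zero for generic data. The order at which it vanishes can be arbitrarily large, even in one variable (Henrion, Le Franc and Magron [10], Henrion and Safey El Din [11]). These results do not decide in general when two bounds are equal. The closest earlier results that we know are those of Grigoriev [9] and Laurent [14], which give a stall of length about $n/2$ with $n$ binary variables.

We prove two complementary statements. The first is that (2) is the only restriction on finitely many bounds. Any numbers $v_1\le\dots\le v_N$ are the first $N$ bounds of a program with four variables and at most $(N+1)^2$ constraints (Theorem 4.1). This is an analogue of the theorem of Greenbaum, Pták and Strakoš [8] on GMRES.

The second is that this freedom disappears for the whole sequence. The stalls of any given program have bounded length (Theorem 3.6). If $\mathbb K$ has nonempty interior, a stall of length $(n+2)^2+4m$ can only occur at one of at most $2^n3^m$ levels, namely the values of $g_0$ at the complex solutions of the Karush-Kuhn-Tucker (KKT) equations (Theorem 3.5). No constraint qualification is needed.

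Our starting point is Proposition 3.3 of [13], where a sum-of-squares representation of $g_0-p^*$ is differentiated to obtain KKT multipliers. We differentiate the representation of a bound that is *not* optimal. Demmel, Nie and Powers [4] and Nie [18] add KKT or Jacobian equations to strengthen the relaxations. Here such equations are forced by the stall.

We also give two cases in which equal bounds certify global optimality. One repeated bound suffices for almost every linear part of $g_0$. Three consecutive equal bounds suffice, beyond an order depending only on $n$, if there are at most two inequalities besides the equalities. With three inequalities, no fixed number of repetitions suffices.

## 2 Notation and Preliminaries

Let $\mathbb R[x]_r$ be the space of polynomials of degree at most $r$. We identify a moment vector with a linear form. The feasible set $F_i$ of $\mathbb Q_i$ then consists of the linear forms $L$ on $\mathbb R[x]_{2i}$ with

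$$L(1)=1,\qquad L(q^2)\ge0\ \ (\deg q\le i),\qquad L(g_kq^2)\ge0\ \ (\deg q\le i-1,\ 1\le k\le m),$$

and $\rho_i=\min\{L(g_0)\mid L\in F_i\}$. The minimum is attained, because the ball constraint bounds the diagonal of the moment matrix. If $h=0$ is an equality constraint, then $L(hp)=0$ for $\deg p\le 2i-2$.

If $\mathbb K$ has nonempty interior, the uniform measure on $\mathbb K$ is strictly feasible once identically zero constraints are discarded. The dual optimum is then attained (see the proof of Theorem 3.2 in [13]), that is,

$$g_0-\rho_i=\sigma_0+\sum_{k=1}^m\sigma_kg_k,\tag{3}$$

where each $\sigma_k$ is a sum of squares of polynomials of degree at most $i$.

We often use the Cauchy-Schwarz inequality in the following form. If $L(gp^2)\ge0$ for all $p\in\mathbb R[x]_r$, then for $q\in\mathbb R[x]_r$,

$$L(gq^2)=0\ \Longrightarrow\ L(gqp)=0\quad\text{for all }p\in\mathbb R[x]_r.\tag{4}$$

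The next fact is standard (see Laurent [15]).

**Lemma 2.1** *Let $L(q^2)\ge0$ for $\deg q\le D+1$. Then $\mathcal N:=\{p\in\mathbb R[x]_D\mid L(p^2)=0\}$ is a vector space, and $ap\in\mathcal N$ whenever $p\in\mathcal N$ and $\deg a+\deg p\le D$.*

**Proof:** The first claim follows from (4). If $p\in\mathcal N$ and $\deg p<D$, then $L((x_lp)^2)=L(p\cdot x_l^2p)=0$ by (4). Iterate and take linear combinations. ∎

For polynomials $g_0,\dots,g_m$ of any degree, call $\lambda$ a **KKT value** if $\lambda=g_0(x)$ for some $(x,\mu)\in\mathbb C^n\times\mathbb C^m$ with

$$\nabla g_0(x)=\sum_{k=1}^m\mu_k\nabla g_k(x),\qquad \mu_kg_k(x)=0,\quad k=1,\dots,m.\tag{5}$$

The point $x$ need not be real or feasible.

**Lemma 2.2** *There are finitely many KKT values. For quadratic data there are at most $2^n3^m$.*

**Proof:** A solution of (5) gives a critical point of the Lagrangian $g_0-\sum_{k\in S}\mu_kg_k$ on $\mathbb C^n\times\mathbb C^S$, where $S=\{k\mid\mu_k\ne0\}$. On its critical set the Lagrangian equals $g_0$, and it is constant on each irreducible component. For quadratic data this set is defined by $n+|S|$ equations of degree at most two. By Bézout's inequality it has at most $2^{n+|S|}$ components. Sum over $S$. ∎

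We also need a Nullstellensatz for the kernel of a moment matrix. The usual effective Nullstellensatz would require an order exponential in $n$. We avoid this by descending a long chain of ideals, all generated in the same small degree. The tools are those of Ein and Lazarsfeld [5], and the way the radical acts on the chain is taken from Ein, Lazarsfeld, Smith and Varolin [6].

**Lemma 2.3** *Let $\delta\ge1$ and $h_1,\dots,h_r,\Delta\in\mathbb R[x]_\delta$. Assume that $\Delta$ vanishes at every common zero of the $h_l$ in $\mathbb C^n$. Let $L(q^2)\ge0$ for $\deg q\le(n+3)\delta+2$. If $L(h_l^2)=0$ for all $l$, then $L(\Delta^2)=0$.*

**Proof:** We may assume that some $h_l\neq0$, since otherwise $\Delta=0$. Put $\kappa:=(n+1)\delta$ and $D:=(n+3)\delta+1$. Extend $L$ to complex polynomials, and let

$$\mathcal N:=\{p\in\mathbb C[x]_D\mid L(p\bar p)=0\}.$$

This is the complexification of the space in Lemma 2.1, so it has the same multiplication property.

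Let $H_l$ be the homogenization of $h_l$ to degree $\delta$, with new variable $x_0$. Let $\mathfrak a$ be the ideal sheaf generated by the $H_l$ on complex projective $n$-space $Y$. Take a log resolution $\pi:X\to Y$ with $\mathfrak a\mathcal O_X=\mathcal O_X(-E)$, and consider the multiplier ideals

$$\mathcal J_c:=\pi_*\mathcal O_X(K_{X/Y}-\lfloor cE\rfloor),\qquad 0\le c\le n+1.$$

In particular $\mathcal J_0=\mathcal O_Y$. Write $V_c(e):=H^0(Y,\mathcal J_c(e))$, a space of forms of degree $e$. We use three facts. The named theorems are in Lazarsfeld [16], Sections 1.8, 9.4 and 9.6.

(a) By Nadel's vanishing theorem, $H^t(Y,\mathcal J_c(e))=0$ if $t\ge1$ and $e+n+1>c\delta$. Hence $H^t(Y,\mathcal J_c(\kappa-t))=0$ for all $t\ge1$. By Mumford's regularity theorem, $V_c(\kappa+e)$ is spanned by products of elements of $V_c(\kappa)$ with forms of degree $e$, for every $e\ge0$.

(b) By the global form of Skoda's division theorem, if $e\ge(n+1)\delta-n$, then every element of $V_{n+1}(e)$ is $\sum_lA_lH_l$ with forms $A_l$ of degree $e-\delta$.

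(c) Let $M\ge1$ be an integer that bounds the coefficients of $E$. Let $U$ be the homogenization of $\Delta$ to degree $\delta+1$. It is divisible by $x_0$, so it vanishes on the whole zero set of $\mathfrak a$. Its pull-back therefore vanishes on every component of $E$. The coefficients of $\lfloor(c+1/M)E\rfloor-\lfloor cE\rfloor$ are at most one, and so
$$U\cdot V_c(\kappa)\subset V_{c+1/M}(\kappa+\delta+1).$$

We prove, for $c=n+1,\ n+1-1/M,\dots,0$, that

$$\Delta p\in\mathcal N\quad\text{whenever } p(x)=P(1,x),\ P\in V_c(\kappa).\tag{6}$$

For $c=n+1$ this follows from (b) and $h_l\in\mathcal N$.

Assume (6) for $c+1/M$, and let $P\in V_c(\kappa)$. By (c) and (a), $\Delta p=\sum_l a_lp_l$, where $\deg a_l\le\delta+1$ and the $p_l$ come from $V_{c+1/M}(\kappa)$. Each $a_l\Delta p_l$ has degree at most $D$ and thus lies in $\mathcal N$. Hence $\Delta^2p\in\mathcal N$. The Cauchy-Schwarz inequality gives $L(\Delta^2p\,\bar p)=0$, which says that $\Delta p\in\mathcal N$.

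Finally, take $c=0$ and $P=x_0^\kappa$ in (6). ∎

## 3 Stalls of the LMI relaxations

We begin with short stalls. The tool is the reweighting of a moment vector, familiar from rounding algorithms (see Barak, Kelner and Steurer [2]).

**Lemma 3.1** *Let $\rho_i=\rho_{i+s}$, and let $L$ be optimal for $\mathbb Q_{i+s}$. Let $a\in\mathbb R[x]_s$ satisfy $L(a)=0$. Then $L_\varepsilon(p):=L((1+\varepsilon a)p)$ is optimal for $\mathbb Q_i$ for all small $|\varepsilon|$.*

**Proof:** Each LMI of $\mathbb Q_i$ is given by a form $(p,q)\mapsto L(gpq)$ with $g\in\{1,g_1,\dots,g_m\}$. By (4), applied at order $i+s$, its kernel lies in the kernel of $(p,q)\mapsto L(gapq)$. Thus $L_\varepsilon\in F_i$ for small $|\varepsilon|$. The average of $L_\varepsilon$ and $L_{-\varepsilon}$ is optimal, so both are. ∎

**Proposition 3.2** *Fix the constraints and the matrix $A_0$, and let $g_0(x)=x'A_0x+c'x$. For Lebesgue almost every $c\in\mathbb R^n$, we have $\rho_i<\rho_{i+1}$ whenever $\rho_i<p^*$.*

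**Proof:** Each $\rho_i$ is a finite concave function of $c$. So for almost every $c$ all these functions are differentiable. Fix such a $c$. Every optimal solution of $\mathbb Q_i$ then has the same vector of first moments, $\bar x=\nabla_c\rho_i$.

Let $\rho_i=\rho_{i+1}$, and apply Lemma 3.1 with $a=x_l-\bar x_l$. From $L_\varepsilon(x_l)=\bar x_l$ we get $L(a^2)=0$. This holds for every $l$, so by (4), $L$ agrees on $\mathbb R[x]_2$ with evaluation at $\bar x$. Hence $\bar x\in\mathbb K$ and $\rho_i=g_0(\bar x)=p^*$. ∎

**Proposition 3.3** *There is an integer $i_0(n)$ with the following property. Suppose that the constraints of $\mathbb P$ consist of equalities and at most two further inequalities. If $i\ge i_0(n)$ and $\rho_i=\rho_{i+2}$, then $\rho_i=p^*$.*

**Proof:** Let $g_1,g_2$ be the two inequalities, taking $g_k=1$ for a missing one. Put $\lambda:=\rho_i$, and let $L$ be optimal for $\mathbb Q_{i+2}$. Lemma 3.1 with $a=g_0-\lambda$ gives $L((g_0-\lambda)^2)=0$.

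Suppose that $\lambda<p^*$. Then $\mathbb K\cap\{g_0=\lambda\}$ is empty, and the Positivstellensatz gives

$$1+\alpha+\beta g_2=h,\qquad \alpha=s_0+s_1g_1,\quad\beta=s_2+s_3g_1.$$

Here the $s_l$ are sums of squares, and $h$ is a sum of multiples of $g_0-\lambda$ and of the equality constraints. At most $\binom{n+2}2$ of the equalities are linearly independent. So all degrees can be bounded in terms of $n$ alone (Lombardi, Perrucci and Roy [17]).

If $i_0(n)$ is large enough, then $L(h)=L(\beta h)=0$, and $L$ is nonnegative on $\alpha$, $\beta$, $\alpha\beta$ and $\beta^2g_2$. Since $\beta h=\beta+\alpha\beta+\beta^2g_2$, we get $L(\beta)=0$. Thus $L(s_2)=L(s_3g_1)=0$, and (4) gives $L(\beta g_2)=0$. Then $0=L(h)=1+L(\alpha)\ge1$, a contradiction. ∎

We now turn to arbitrary constraints. The following intermediate result is stated for any degree, as Theorem 3.6 requires it.

**Proposition 3.4** *Let $g_0,\dots,g_m\in\mathbb R[x]_d$, with $d\ge2$ and $m\ge1$. Put $\delta:=n(d-1)+1$ and $s:=2md+(n+3)\delta$. Assume that*

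$$g_0-\lambda=\sigma_0+\sum_{k=1}^m\sigma_kg_k,\tag{7}$$

*where the $\sigma_k$ are sums of squares of polynomials of degree at most $i$. Let $j\ge i+s$, and let $L$ be a linear form on $\mathbb R[x]_{2j+d}$ with $L(1)=1$, $L(g_0)=\lambda$, and*
$$L(q^2)\ge0,\quad L(g_kq^2)\ge0\qquad(\deg q\le j,\ 1\le k\le m).$$
*Then $\lambda$ is a KKT value.*

**Proof:** *Step 1: the KKT equations hold under $L$.* Apply $L$ to (7). The left side gives zero, so $L$ vanishes on every weighted square on the right. By (4), if $\deg a\le s$, then $L$ vanishes on $a\sigma_0$ and $a\sigma_kg_k$, and on the entries of $a\nabla\sigma_0$ and $ag_k\nabla\sigma_k$. From (7) and its derivative we obtain, for $\deg a\le s$,

$$L(a\sigma_kg_k)=0,\qquad L(a(g_0-\lambda))=0,\qquad L\Big(a\Big(\nabla g_0-\sum_{k=1}^m\sigma_k\nabla g_k\Big)\Big)=0.\tag{8}$$

The degrees of the $\sigma_k$ grow with $i$. The next two steps eliminate these polynomials.

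*Step 2: choice of the active constraints.* Choose a maximal set $T\subset\{1,\dots,m\}$ for which $w:=\prod_{k\in T}g_k$ satisfies $L(w^2)>0$. The empty set has this property. Put $\Lambda(p):=L(w^2p)$. Then $\Lambda(q^2)\ge0$ for $\deg q\le j-md$, and

$$j-md\ge i+(n+3)\delta+2.\tag{9}$$

By maximality, $\Lambda(g_k^2)=0$ for $k\in S:=\{1,\dots,m\}\setminus T$. By (8), $\Lambda((g_0-\lambda)^2)=0$.

Let $A$ be the matrix with columns $\nabla g_k$, $k\in S$. Put $b:=\nabla g_0$ and $e:=b-\sum_{k\in S}\sigma_k\nabla g_k$. Let $\deg a\le2\delta$. For $k\in T$, each entry of $w^2a\sigma_k\nabla g_k$ is $\sigma_kg_k$ times a polynomial of degree at most $s$. Hence (8) gives

$$\Lambda(ae)=0\qquad(\deg a\le2\delta).\tag{10}$$

*Step 3: choice of the rank.* All minors of $[A\,|\,b]$ have degree at most $\delta$. Let $r$ be the largest integer such that some $r\times r$ minor $\Delta$ of $A$ has $\Lambda(\Delta^2)>0$. We allow $r=0$ and $\Delta=1$. We claim that $\Lambda(\Theta^2)=0$ for every minor $\Theta$ of $[A\,|\,b]$ of size $r+1$.

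This is clear if $\Theta$ does not use the column $b$. Otherwise, substitute $b=\sum_{k\in S}\sigma_k\nabla g_k+e$ in that column to get

$$\Theta=\sum_{k\in S}\sigma_k\Theta_k+\sum_lc_le_l.$$

Here the $c_l$ are cofactors, and each $\Theta_k$ is zero or, up to sign, a minor of $A$ of size $r+1$. By (10), $\Lambda(\Theta c_le_l)=0$.

Let $q^2$ be one of the squares in $\sigma_k$. Since $\Lambda(\Theta_k^2)=0$, Lemma 2.1 and (9) give $\Lambda((q\Theta_k)^2)=0$. By (4), $\Lambda(q\Theta_k\cdot q\Theta)=0$. Thus $\Lambda(\Theta\sigma_k\Theta_k)=0$, and the claim follows.

*Step 4: existence of a KKT point.* Consider $g_0-\lambda$, the $g_k$ with $k\in S$, and the minors of $[A\,|\,b]$ of size $r+1$, if any. They have degree at most $\delta$, and $\Lambda$ vanishes on their squares, whereas $\Lambda(\Delta^2)>0$. By (9) and Lemma 2.3, they have a common zero $x\in\mathbb C^n$ with $\Delta(x)\ne0$.

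At this point both $A$ and $[A\,|\,b]$ have rank $r$. Hence $\nabla g_0(x)=\sum_{k\in S}\mu_k\nabla g_k(x)$ for some $\mu_k\in\mathbb C$. With $\mu_k=0$ for $k\in T$, we have a solution of (5) with $g_0(x)=\lambda$. ∎

**Theorem 3.5** *Assume that $\mathbb K$ has nonempty interior, and let $\ell:=(n+2)^2+4m$. If $\rho_i=\rho_{i+\ell}$, then $\rho_i$ is a KKT value. In particular, stalls of length $\ell$ occur at no more than $2^n3^m$ levels.*

**Proof:** Apply Proposition 3.4 with $d=2$, the representation (3), and an optimal solution $L$ of $\mathbb Q_{i+\ell}$. Here $s=4m+(n+3)(n+1)=\ell-1$, and we take $j=i+\ell-1$. The last claim follows from Lemma 2.2. ∎

If $\mathbb K$ has empty interior, the representation (3) may not exist. It is restored by adding the equations that the relaxations eventually impose on themselves.

**Theorem 3.6** *For every program $\mathbb P$ with a ball constraint there is an integer $C$, depending on $\mathbb P$, such that*
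$$\rho_i<p^*\ \Longrightarrow\ \rho_i<\rho_{i+C},\qquad i=1,2,\dots$$

**Proof:** Let $J$ be the set of polynomials $p$ such that, for all large $j$, $L(p^2)=0$ for every $L\in F_j$. By Lemma 2.1, $J$ is an ideal. Let $h_1,\dots,h_r$ be a Gröbner basis of $J$ for a graded order. Then each $h\in J$ is $\sum_la_lh_l$ with $\deg(a_lh_l)\le\deg h$. Let $d\ge2$ bound the degrees of the $h_l$. Choose $j_0>d$ such that $L(h_l^2)=0$ on $F_{j_0}$ for all $l$.

For $j\ge j_0$,

$$\text{every }L\in F_j\text{ vanishes on }J\cap\mathbb R[x]_{2j-1}.\tag{11}$$

Indeed, a monomial multiple of $h_l$ of degree at most $2j-1$ is the product of a multiple of $h_l$ of degree at most $j-1$ and a monomial of degree at most $j$. Lemma 2.1 and (4) then apply.

Fix $i$. Let $\rho_i'$ be the minimum of $L(g_0)$ over those $L\in F_i$ that vanish on $J\cap\mathbb R[x]_{2i}$. By (11),

$$\rho_i\le\rho_i'\le\rho_j\qquad\text{for }j\ge\max(j_0,i+2).\tag{12}$$

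In this modified problem, each form $q\mapsto L(gq^2)$, $g\in\{1,g_1,\dots,g_m\}$, passes to the quotient by $\{q\mid gq\in J\}$. On these quotients the problem is strictly feasible. To see this, take $j$ as in (12) and a point $L^\circ$ in the relative interior of $F_j$. If $L^\circ(gq^2)=0$, then $L(gq^2)=0$ on all of $F_j$. By (4), $L((gq)^2)=0$ on $F_j$, and so $gq\in J$.

Semidefinite duality now gives

$$g_0-\rho_i'=\sigma_0+\sum_k\sigma_kg_k+\sum_la_lh_l,$$

with the $\sigma_k$ as in (3) and $\deg a_l\le2i$. Each $a_l$ is a difference of two sums of squares of polynomials of degree at most $i$. We thus have a representation (7) for the enlarged list of constraints $g_k,\pm h_l$. This list does not depend on $i$.

Let $s$ be the constant of Proposition 3.4 for this list, and put $C_0:=\max(j_0,s+d)$. Suppose that $\rho_i=\rho_{i+C_0}$. Then $\rho_i'=\rho_i$ by (12). By (11), an optimal solution of $\mathbb Q_{i+C_0}$ satisfies the hypotheses of Proposition 3.4 with $j=i+C_0-d$. Hence $\rho_i$ is one of the finitely many KKT values of the enlarged list.

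By (2), each such value below $p^*$ equals $\rho_i$ for only finitely many $i$. Enlarging $C_0$ gives the result. ∎

## 4 Examples

The three examples below show the limits of the results of Section 3.

### 4.1 Every finite sequence of bounds occurs

**Theorem 4.1** *Let $v_1\le\dots\le v_N$ be real numbers. There is a program $\mathbb P$ with four variables, a linear criterion and at most $(N+1)^2$ constraints, one of them a ball constraint, such that*
$$\rho_i=v_i\quad(i=1,\dots,N),\qquad p^*=v_N.$$

The construction places one circle at each level. The uniform measure on a circle is feasible up to a prescribed order. At the next order, an average of the constraints against Fejér's extremal polynomial [7] excludes all values below the next level.

**Proof:** Put $c_i:=\cos(\pi/2i)$. Integrals over $\theta$ are taken with respect to the uniform probability measure. Every real trigonometric polynomial $q$ of degree at most $i-1$ satisfies

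$$\int q(\theta)^2\cos(\theta-\varphi)\le c_i\int q(\theta)^2\qquad\text{for all }\varphi.\tag{13}$$

For $\varphi=0$, equality holds for $q=\sum_{|l|<i}\cos(\pi l/2i)\cos l\theta$. Indeed, in the Fourier basis the left side is then given by the tridiagonal matrix of size $2i-1$ with zero diagonal and off-diagonal entries $1/2$. Its largest eigenvalue is $c_i$, with eigenvector $(\cos(\pi l/2i))_{|l|<i}$.

Let $w_0<\dots<w_\nu$ be the distinct values among the $v_i$, and put $w_{\nu+1}:=w_\nu+1$. For $1\le k\le\nu$, let $r_k$ be the last index $i$ with $v_i<w_k$. Put $r_0:=0$ and $r_{\nu+1}:=\infty$. We must arrange that $\rho_i=w_j$ for $r_j<i\le r_{j+1}$.

For $1\le k\le\nu$, choose $\gamma_k$ with $c_{r_k}<\gamma_k<c_{r_k+1}$. Put $z_0:=1$. Choose successively $z_k\in(0,z_{k-1})$ so small that, with $B_k:=2z_k/(w_{k+1}-w_k)$,

$$(z_{k-1}-z_k)(\gamma_k-c_{r_k})\ge B_k(w_k-w_0).\tag{14}$$

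Let $\Phi_k$ be a set of $2r_k+2$ equally spaced angles. In the variables $(t,z,x,y)$, consider

$$\begin{cases}\min\ t\\ x^2+y^2=1,\qquad t\ge w_0,\qquad t^2+z^2+x^2+y^2\le 2+\max_i v_i^2,\\ B_k(t-w_k)+(z-z_k)\ge0,& 1\le k\le\nu,\\ B_k(t-w_k)+(z-z_k)(\gamma_k-x\cos\varphi-y\sin\varphi)\ge0,&1\le k\le\nu,\ \varphi\in\Phi_k.\end{cases}\tag{15}$$

Since $1\le r_1<\dots<r_\nu<N$, the number of inequalities is $4+\sum_k(2r_k+3)\le(N+1)^2$.

*Upper bound.* For $0\le j\le\nu$, let $L_j$ be integration over the circle $(w_j,z_j,\cos\theta,\sin\theta)$. The constraints without an index $k$ hold on this circle. Those with $k=j$ vanish on it. Those with $k<j$ hold on it because

$$B_k(w_j-w_k)\ge2z_k\ge2|z_j-z_k|.$$

In particular, the last circle is feasible, and $p^*\le w_\nu$.

Now let $k>j$ and $i\le r_{j+1}$, so that $i\le r_k$. The linear constraint with index $k$ holds on the circle by (14). Let $g$ be one of the other constraints with index $k$, and let $\deg q\le i-1$. By (13) and (14),

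$$L_j(gq^2)\ge\big[(z_j-z_k)(\gamma_k-c_{r_k})-B_k(w_k-w_j)\big]L_j(q^2)\ge0.$$

Thus $L_j\in F_i$, and $\rho_i\le w_j$ for $i\le r_{j+1}$.

*Lower bound.* Clearly $\rho_1\ge w_0$. Fix $k\ge1$, write $r:=r_k$, and let $L\in F_{r+1}$. Let $q$ be the extremal polynomial in (13) for $i=r+1$, normalized by $\int q^2=1$. Averaging over $\Phi_k$ integrates trigonometric polynomials of degree at most $2r+1$ exactly. Hence, for every $\theta$,

$$\frac1{|\Phi_k|}\sum_{\varphi\in\Phi_k}q(\theta-\varphi)^2=1,\qquad\frac1{|\Phi_k|}\sum_{\varphi\in\Phi_k}q(\theta-\varphi)^2\cos(\theta-\varphi)=c_{r+1}.$$

Write $q(\theta-\varphi)$ as a polynomial of degree at most $r$ in $(x,y)=(\cos\theta,\sin\theta)$. Multiply the last constraint of (15) by its square, and average over $\varphi$. The result is

$$B_k(t-w_k)-\eta(z-z_k)+(x^2+y^2-1)p,$$

where $\eta:=c_{r+1}-\gamma_k>0$ and $\deg p\le2r$. Applying $L$, and then the linear constraint with index $k$, we get

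$$B_kL(t-w_k)\ge\eta L(z-z_k)\ge-\eta B_kL(t-w_k).$$

So $L(t)\ge w_k$, and $\rho_i\ge w_k$ for $i>r_k$. This also gives $p^*=w_\nu$. ∎

By Theorem 3.6, there is no analogue of Theorem 4.1 for arbitrary bounded infinite sequences.

### 4.2 Three inequalities

In (15), a long stall uses many constraints. The next program has a fixed size. It rests on the parity obstruction that underlies the examples of Jacobi and Prestel [12]. For $R\ge1$, consider

$$\begin{cases}\min\ t\\ t^2=t,\qquad t^2+x^2+y^2+z^2=R,\\ x\ge0,\qquad y\ge0,\qquad t-1-xy\ge0.\end{cases}\tag{16}$$

**Proposition 4.2** *For every $r$ and all sufficiently large $R$, program (16) has $\rho_1=\dots=\rho_r=0$ and $p^*=1$.*

**Proof:** The inequalities force $t\ge1$, and $(t,x,y,z)=(1,0,0,\sqrt{R-1})$ is feasible. So $p^*=1$. Also $\rho_1\ge0$, since $L(t)=L(t^2)$ on $F_1$.

Let $\sigma_0,\dots,\sigma_3$ be sums of squares in $\mathbb R[x,y]$, not all zero. The leading monomials of the nonzero terms of $\sigma_0+x\sigma_1+y\sigma_2-xy\sigma_3$ have different exponents modulo 2, so this sum is not zero. Now consider the polynomials $gq^2$, where $g\in\{1,x,y,-xy\}$ and $q$ ranges over the unit sphere of $\mathbb R[x,y]_r$. Their convex hull is compact and does not contain zero. Hence some linear form $L_0$ on $\mathbb R[x,y]$ is positive on all of them. Normalize it by $L_0(1)=1$.

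Replace $L_0(p)$ by $L_0(p(\kappa x,\kappa y))$ with $\kappa$ large. The forms $q\mapsto L_0(gq^2)$ are then positive definite on $\mathbb R[x,y]_r$ for $g\in\{1,x,y,-1-xy\}$. For large $R$, so are the forms $q\mapsto L_0(g(R-x^2-y^2)q^2)$.

Given $p\in\mathbb R[t,x,y,z]$, set $t=0$ and replace $z^2$ by $R-x^2-y^2$. This gives $p_0(x,y)+zp_1(x,y)$ without increasing the degree. Put $L(p):=L_0(p_0)$. Then $L$ vanishes on all multiples of the equality constraints. For each of the four polynomials $g$ above and $\deg q\le r$,

$$L(gq^2)=L_0(gq_0^2)+L_0\big(g(R-x^2-y^2)q_1^2\big)\ge0.$$

Thus $L\in F_r$ and $L(t)=0$. ∎

Hence Proposition 3.3 fails with three inequalities, and the constant in Theorem 3.6 cannot depend on $n$ and $m$ alone.

### 4.3 A stall at a level that is not a KKT value

Let $n\ge5$ be odd, and consider

$$\min\Big\{\Big(\sum_kx_k\Big)^2+\sum_k(1-x_k^2)\ \Big|\ 1-x_k^2\ge0,\ k=1,\dots,n\Big\}.\tag{17}$$

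The feasible set has nonempty interior, and the constraints sum to a ball constraint.

**Proposition 4.3** *Program (17) has a stall of length $(n-3)/2$ at level $0$, and $0$ is not a KKT value.*

**Proof:** Clearly $\rho_1\ge0$. Also $p^*>0$, since an odd number of signs cannot sum to zero.

By Grigoriev [9] and Laurent [14], there is a linear form $L$ on $\mathbb R[x]_{n-1}$ with $L(1)=1$ that is nonnegative on squares, vanishes on multiples of each $1-x_k^2$, and vanishes on $(\sum_kx_k)^2$. Hence $\rho_{(n-1)/2}=0$.

Let $(x,\mu)$ solve (5), and put $\tau:=\sum_kx_k$. If $\mu_k=0$, then $x_k=\tau$. Otherwise $x_k=\pm1$. Let $j$ be the number of indices of the first kind, and let $u\in\mathbb Z$ be the sum of the other coordinates. Then

$$(1-j)\tau=u,\qquad g_0(x)=j-(j-1)\tau^2.$$

For $j=0$ this value is the odd integer $u^2$, and for $j=1$ it is $1$. For $j\ge2$ it vanishes only if $u^2=j(j-1)$. This is impossible, because $(j-1)^2<j(j-1)<j^2$. ∎

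So for odd $n$ and $m=n$, the length $\ell$ in Theorem 3.5 must exceed $(n-3)/2$.

## 5 Conclusion

For quadratic programs with a ball constraint, monotonicity is the only general restriction on finitely many of the bounds $\rho_i$, already in four variables. For each fixed program, however, the bounds improve at bounded intervals as long as they are below $p^*$. When the feasible set has nonempty interior, long stalls are confined to the values of the criterion at complex KKT points. The KKT interpretation of the polynomial multipliers in [13] thus remains informative when the relaxation is not exact.

We have not determined the smallest length for which Theorem 3.5 holds. For $m=n$ it is at least linear and at most quadratic in $n$. We also do not know whether it must depend on $m$.
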